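# A Spectral Test for Norm Convergence of Inertial Relaxed CQ Algorithms with Strongly Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ball-relaxed CQ algorithms solve split feasibility problems whose constraint functions are strongly convex. We ask for which linear operators $A$ this hypothesis already forces convergence in norm, without an anchor term. We consider consistent problems, real-valued constraint functions with subdifferentials bounded on bounded sets, summable inertial displacements, and the usual normalized, constant, or self-adaptive step sizes. Norm convergence holds for all such problems whose output constraint has a prescribed modulus of smoothness if and only if an explicit integral, formed from that modulus and the spectrum of $(A^*A)^{1/2}$, diverges. The same test applies to the half-space relaxation and, when the range of $A$ is not dense, to the unrelaxed CQ algorithm. It also determines exactly which moduli guarantee norm convergence for every operator.

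## 1. Introduction

Censor and Elfving [1] proposed the split feasibility problem as a model for inverse problems with constraints on both the unknown and the data. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let
$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\},$$
where $c$ and $q$ are convex. The task is to find a point of
$$S=\{x\in C:Ax\in Q\}.\tag{1}$$
The basic method is Byrne's CQ algorithm [2]:
$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2.\tag{2}$$

Yang [3] replaced $C$ and $Q$ in (2) by half-spaces containing them. López et al. [4] gave step sizes that do not involve $\|A\|$, and Dang et al. [5] added inertia. For strongly convex $c$ and $q$, Yu et al. [6] used balls in place of half-spaces. Li, Wu, and Wang [7] then proposed two inertial ball-relaxed algorithms. The first has normalized steps, and they show that a subsequence of its iterates converges weakly to a solution. The second has an anchor term, added to obtain norm convergence.

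In [7], strong convexity serves to define the balls, but the convergence proofs make no further use of it. This suggests a question: *for which operators $A$ does strong convexity make the anchor unnecessary?*

Earlier results point in both directions. Gubin et al. [8] proved that alternating projections onto two intersecting sets converge in norm if one set is uniformly convex. This concerns the case $A=I$. Bruck [9] proved norm convergence of the gradient flow of an even convex function. Without such hypotheses, norm convergence can fail for gradient flows (Baillon [10]) and for alternating projections (Hundal [11]), and hence for the CQ algorithm (Xu [12]). Bauschke and Tung recently gave a simpler family of counterexamples [13] and extended it to FISTA [14]. The projection counterexamples are built from cones, and they leave open what happens for strongly convex constraints and a prescribed operator.

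We answer the question for every $A$. Put $|A|=(A^*A)^{1/2}$, and let $\varphi(t)$ be the largest point of $\{0\}\cup\operatorname{sp}|A|$ that does not exceed $t$. Let $\omega$ be a modulus of continuity for $\partial q$ on bounded sets. The choice $\omega\equiv1$ is allowed and gives the nonsmooth setting of [7]. Define
$$W_\omega(A)=\int_0^1\left(1+\log^+\frac{\Omega(\varphi(t))}{t^2}\right)^{-2}\frac{dt}{t},\qquad \Omega(s)=s\,\omega(s),\tag{3}$$
with $\Omega(0)=0$ and $\log^+0=0$. Under the standing assumptions of Section 3, **the relaxed algorithms converge in norm for all strongly convex data with modulus $\omega$ if and only if $W_\omega(A)=\infty$.**

For example, with $\omega\equiv1$, every operator with closed range passes this test. A compact operator with singular values $\exp(-p^k)$, where $p>1$, passes exactly when $p\ge2$. No Hölder modulus of exponent below one works for all operators. The modulus $t\exp((\log\frac1t)^\gamma)$, where $0<\gamma<1$, works for all operators exactly when $\gamma\le1/2$.

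Several ingredients are borrowed. We use quasi-Fejér arguments [15], and the fact that descent methods approach lower sublevel sets, which underlies the theory of self-contracted curves [16]. Testing against a multiple of an iterate is in the spirit of [9]. The chain of quarter circles in our counterexample comes from [10, 11], and a condition analogous to our $\sum1/N_k<\infty$ appears in [13]. The contribution here is the test (3), with its sufficiency and necessity.

Section 2 collects the tools. Section 3 states the algorithm and proves both directions of the test. Section 4 evaluates the test on examples, and Section 5 concludes.

## 2. Preliminaries

We write $t^+=\max\{t,0\}$, and $B(x,r)$ denotes a closed ball. Recall that a $\beta$-strongly convex function $q$ satisfies
$$q(y')\ge q(y)+\langle\zeta,y'-y\rangle+\tfrac\beta2\|y'-y\|^2,\qquad\zeta\in\partial q(y).\tag{4}$$

**Definition 1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. The class $\mathcal F_\omega$ consists of the continuous, real-valued, strongly convex functions $q$ with the following property. For each bounded set there is a constant $L$ such that
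$$\|\zeta-\zeta'\|\le L\,\omega(\|y-y'\|)\tag{5}$$
for all distinct $y,y'$ in that set and all $\zeta\in\partial q(y)$, $\zeta'\in\partial q(y')$.

For $\omega\equiv1$ we write $\mathcal F_1$. In this case (5) says only that $\partial q$ is bounded on bounded sets. Every $\mathcal F_\omega$ is contained in $\mathcal F_1$ and contains the functions $\frac12\|\cdot-b\|^2$.

**Definition 2.** For $s\ge0$, let $E_s$ be the spectral projection of $|A|$ for the interval $[0,s]$.

Thus $E_0$ projects onto $\ker A$, and $E_sx\to E_0x$ as $s\to0$. Since $|A|$ has no spectrum in $(\varphi(t),t]$, we have
$$\|AE_sx\|\le s\|x\|,\qquad t\,\|(I-E_{\varphi(t)})x\|\le\|Ax\|.\tag{6}$$

**Lemma 1** (see [17]).

1. If $K$ is closed and convex and $z\in K$, then $\langle x-P_Kx,z-P_Kx\rangle\le0$ and $\|P_Kx-z\|^2\le\|x-z\|^2-\|x-P_Kx\|^2$.
2. A continuous convex function $q:H_2\to\mathbb R$ is weakly lower semicontinuous and everywhere subdifferentiable, and $\partial(q\circ A)(x)=A^*\partial q(Ax)$.

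**Lemma 2** (Hardy and Littlewood [18]). Let $\{u_j\}$ be square summable. Let $u_j^*$ be the supremum of the averages of $|u_i|$ over finite intervals of indices containing $j$. Then $\{u_j^*\}$ is square summable.

**Lemma 3.** If nonnegative numbers satisfy $r_{l+1}^2\le(r_l+\varepsilon_l)^2+\gamma_l$ for $1\le l<n$, then
$$r_n\le r_1+\sum_{l<n}\varepsilon_l+\Big(\sum_{l<n}\gamma_l\Big)^{1/2}.$$

*Proof.* Use induction and the inequality $\sqrt{(s+t)^2+\gamma}\le s+\sqrt{t^2+\gamma}$ for $s,t,\gamma\ge0$. ∎

We also need a discrete form of (3). For $j\ge0$, put
$$\varphi_j=\varphi(2^{-j}),\qquad m_j=\min\{m\in\{1,2,\dots\}:\Omega(\varphi_j)\le4^{m-j}\}.\tag{7}$$

**Lemma 4.** We have $m_{j+1}\le m_j+1$ and $j-m_j\to\infty$. Moreover, $W_\omega(A)<\infty$ if and only if $\sum_jm_j^{-2}<\infty$.

*Proof.* The first two claims hold because $\Omega(\varphi_j)$ is nonincreasing and tends to $0$. Next, $m_j$ is comparable, with absolute constants, to $1+\log^+(4^j\Omega(\varphi_j))$. For $2^{-j-1}\le t\le2^{-j}$,
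$$4^{j}\Omega(\varphi_{j+1})\le\Omega(\varphi(t))/t^2\le4^{j+1}\Omega(\varphi_j).$$
So the contribution of this interval to (3) lies between positive constant multiples of $m_j^{-2}$ and $m_{j+1}^{-2}$. ∎

## 3. Convergence Analysis

Throughout this section, $c,q\in\mathcal F_1$ have strong convexity constants $\alpha,\beta>0$, and $S\ne\emptyset$. In particular, $C$ is bounded. We put $F=q\circ A$.

Given $w_n$, choose $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$. The *ball version* of the algorithm uses the sets
$$\begin{aligned}C_n&=\{x:c(w_n)+\langle\xi_n,x-w_n\rangle+\tfrac\alpha2\|x-w_n\|^2\le0\},\\Q_n&=\{y:q(Aw_n)+\langle\zeta_n,y-Aw_n\rangle+\tfrac\beta2\|y-Aw_n\|^2\le0\}.\end{aligned}\tag{8}$$
The *half-space version* omits the quadratic terms. These two are the *relaxed versions*. The *exact version* uses $C_n=C$ and $Q_n=Q$. By (4), in every version $C_n$ and $Q_n$ contain $C$ and $Q$, and they are contained in the corresponding half-spaces. Set
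$$f_n(x)=\tfrac12\|(I-P_{Q_n})Ax\|^2,\qquad g_n=\nabla f_n(w_n)=A^*(I-P_{Q_n})Aw_n.$$

If $\inf q=0$, then $Q$ is a singleton $\{b\}$. In that case, and for the exact version only, we replace $q$ by $\frac12\|\cdot-b\|^2$. This changes no iterate.

**Algorithm 1.** Fix $\varepsilon_n\ge0$ with $\sum\varepsilon_n<\infty$. Starting from $x_0,x_1\in H_1$, compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=P_{C_n}(w_n-\tau_ng_n),\tag{9}$$
where $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$. Put $\tau_n=0$ if $g_n=0$. On the remaining indices, use one of the following rules throughout.

- **(S1)** $\tau_n=\sigma_n/\|g_n\|$, where $\sigma_n>0$, $\sum\sigma_n=\infty$, and $\sum\sigma_n^2<\infty$.
- **(S2)** $\inf\tau_n>0$ and $\tau_n\|g_n\|^2\le\rho f_n(w_n)$, where $0<\rho<4$.

We put $\rho=0$ under (S1) and $\sigma_n=0$ under (S2). The *parameters* are $\{\varepsilon_n\}$, $\{\sigma_n\}$, and $\rho$. A *run* is any sequence generated in accordance with them. Write
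$$\Delta=\sum_n\varepsilon_n+\Big(\sum_n\sigma_n^2\Big)^{1/2}.$$

The ball version with (S1) includes Algorithm 1 of [7], without its stopping test. Rule (S2) covers the constant steps in (2). It also covers the steps $\tau_n=\rho_nf_n(w_n)/\|g_n\|^2$ of [4] with $0<\inf\rho_n\le\sup\rho_n<4$.

The third part of the next lemma drives both directions of the test.

**Lemma 5.** Every run has the following properties.

1. For $z\in S$, we have $\|w_n-z\|\le\|x_1-z\|+\Delta$, and $\lim\|w_n-z\|$ exists.
2. $\limsup c(w_n)\le0$ and $\liminf F(w_n)\le0$.
3. There is $\kappa\in(0,1]$, depending only on $A,c,q,\rho$ and an upper bound for $\sup\|w_n\|$, such that
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2+\sigma_n^2\quad\text{whenever } z\in C,\ F(z)\le\kappa F(w_n)^+.\tag{10}$$

*Proof.* Put $d_n=\operatorname{dist}(Aw_n,Q_n)$, $u_n=w_n-\tau_ng_n$, and $\eta_0=1-\rho/4$. Both step rules give
$$\|u_n-w_n\|^2\le\sigma_n^2+\tfrac\rho2\tau_nd_n^2.\tag{11}$$
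Let $z\in C$ satisfy $\operatorname{dist}(Az,Q_n)\le\eta d_n$. With $P=P_{Q_n}$, Lemma 1 yields
$$\langle g_n,w_n-z\rangle=d_n^2+\langle(I-P)Aw_n,PAw_n-PAz\rangle+\langle(I-P)Aw_n,PAz-Az\rangle\ge(1-\eta)d_n^2.$$
Together with (11) and Lemma 1, this gives
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2+\sigma_n^2-2(\eta_0-\eta)\tau_nd_n^2-\|x_{n+1}-u_n\|^2.\tag{12}$$
For $z\in S$ we may take $\eta=0$. In particular, $g_n=0$ implies $d_n=0$.

(1) The bound follows from (12) and Lemma 3. Since $C$ and the iterates are bounded, there is a constant $K$ with
$$\|w_{n+1}-z\|^2\le\|x_{n+1}-z\|^2+K\varepsilon_{n+1}\qquad(z\in C).\tag{13}$$
The numbers $\delta_n=\sigma_n^2+K\varepsilon_{n+1}$ are summable, so (12) and (13) show that the limit exists.

(2) Summing the same inequalities gives $\sum\tau_nd_n^2<\infty$ and $\|x_{n+1}-u_n\|\to0$. By (11), $\|x_{n+1}-w_n\|\to0$. Under (S2) we get $d_n\to0$. Under (S1) we have $\sigma_nd_n\le\|A\|\tau_nd_n^2$, so $\liminf d_n=0$. The claim follows because the subgradients are bounded and
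$$c(w_n)\le\|\xi_n\|\,\|x_{n+1}-w_n\|,\qquad F(w_n)\le\|\zeta_n\|\,d_n.\tag{14}$$

(3) If $F(z)\le0$, then $z\in S$ and (12) applies. So assume $0<F(z)\le\kappa F(w_n)$. By (12), it suffices to show that $\operatorname{dist}(Az,Q_n)\le\eta_0d_n$.

In the ball version, write $Q_n=B(o,t)$. The quadratic defining $Q_n$ equals $\frac\beta2(\|y-o\|^2-t^2)$. It minorizes $q$ and agrees with $q$ at $Aw_n$, where $\|Aw_n-o\|=t+d_n$. Hence
$$\|Az-o\|^2\le t^2+\kappa(2td_n+d_n^2)\le(t+\sqrt\kappa\,d_n)^2.$$
In the half-space version, $\operatorname{dist}(Az,Q_n)\le F(z)/\|\zeta_n\|\le\kappa d_n$. In the exact version with $q=\frac12\|\cdot-b\|^2$, the distance is at most $\sqrt\kappa\,d_n$. In these three cases, $\kappa=\eta_0^2$ works.

There remains the exact version with $q(\hat y)<0$ for some $\hat y$. Convexity on the segment from $Az$ to $\hat y$, followed by (14), gives
$$\operatorname{dist}(Az,Q)\le\frac{\|Az-\hat y\|}{|q(\hat y)|}F(z)\le\kappa\,\frac{\|Az-\hat y\|\,\|\zeta_n\|}{|q(\hat y)|}\,d_n.$$
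The last fraction is bounded in terms of the data and $\sup\|w_n\|$, so a small $\kappa$ works. ∎

Fix $\hat z\in S$ and put $D_n=\|w_n-\hat z\|^2+\sum_{i\ge n}\delta_i$. This sequence is nonincreasing. Adding (10) and (13) over consecutive indices and expanding the squares, we obtain
$$2\langle w_k-w_n,\,z-\hat z\rangle\le D_k-D_n\tag{15}$$
whenever $k\le n$, $z\in C$, and $F(z)\le\kappa F(w_i)^+$ for all $k\le i<n$.

We first isolate the only configuration in which norm convergence can fail.

**Theorem 1.** Every run of any version converges weakly to some $\bar x\in S$. The convergence is in norm, except possibly when $c(\bar x)<0$ and $\inf_{H_1}F=0$.

*Proof.* Since $\|x_n-w_n\|\to0$, it suffices to treat $\{w_n\}$. By Lemma 5 and weak lower semicontinuity, a subsequence converges weakly to some $\bar x\in S$.

*Case 1: $c(\bar x)=0$.* For $\xi\in\partial c(\bar x)$, inequality (4) gives
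$$\tfrac\alpha2\|w_n-\bar x\|^2\le c(w_n)-\langle\xi,w_n-\bar x\rangle.$$
So the subsequence converges in norm. By Lemma 5(1), the whole sequence does too.

*Case 2: $c(\bar x)<0$ and $\inf F<0$.* Move slightly from $\bar x$ toward a point where $F<0$. This gives a point $\hat z$ with $c(\hat z)<0$ and $F(\hat z)<0$, so $S$ contains a ball $B(\hat z,r)$. By (15), $2r\|w_k-w_n\|\le D_k-D_n$. Thus $\{w_n\}$ is a Cauchy sequence.

*Case 3: $c(\bar x)<0$ and $\inf F=0$.* Translate by $\bar x$ in $H_1$ and by $A\bar x$ in $H_2$, so that $\bar x=0$. Take $\hat z=0$, and choose $r\in(0,1]$ with $B(0,r)\subset C$. Since $0$ minimizes $F$, Lemma 1 provides $\zeta_*\in\partial q(0)$ with $A^*\zeta_*=0$. By (4),
$$F(x)\ge\tfrac\beta2\|Ax\|^2\qquad(x\in H_1).\tag{16}$$
Using $z\in B(0,r)\cap\ker A$ in (15) gives $2r\|E_0(w_k-w_n)\|\le D_k-D_n$. As $0$ is a weak cluster point, it follows that
$$E_0w_n\to0.\tag{17}$$

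Let $v>0$, and choose $r_v\in(0,r]$ such that $F\le\kappa v$ on $B(0,r_v)$. Let $n(k)$ be the first $n\ge k$ with $F(w_n)\le v$. By (15),
$$2r_v\|w_k-w_{n(k)}\|\le D_k-D_{n(k)}\to0.$$
Since $F$ is Lipschitz on bounded sets, $\limsup F(w_k)\le v$. Thus $F(w_n)\to0$, and $Aw_n\to0$ by (16). Together with (17), this shows that $0$ is the only weak cluster point. ∎

**Theorem 2.** If $q\in\mathcal F_\omega$ and $W_\omega(A)=\infty$, then every run of any version converges in norm to a point of $S$.

*Proof.* We may work in Case 3 above, with the same notation. Suppose that $R=\lim\|w_n\|>0$. We shall deduce that $W_\omega(A)<\infty$.

For $\zeta\in\partial q(Ax)$ we have $F(x)\le\langle\zeta,Ax\rangle=\langle\zeta-\zeta_*,Ax\rangle$. So (5) gives a constant $L$ such that
$$F(x)\le L\,\Omega(\|Ax\|)\qquad(\|x\|\le1).\tag{18}$$
If $F(w_n)=0$, then $w_n=E_0w_n$. By (17), this happens only finitely often. After discarding initial terms, we may assume that $F(w_n)>0$ for all $n$.

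For $j\ge0$, define
$$v_j=\frac{\beta R^2}{32}\,4^{-j},\qquad n_j=\min\{n:F(w_n)\le v_j\},\qquad y_j=w_{n_j}.$$
Then $\{n_j\}$ is nondecreasing and tends to infinity.

*Step 1: the increments of $\{y_j\}$ are square summable.* Fix $\lambda\in(0,\kappa/4]$ with $\lambda\sup\|w_n\|\le r$. Then $\lambda y_j\in C$, and convexity gives $F(\lambda y_j)\le\lambda v_j\le\kappa v_{j+1}$. Since $F(w_i)>v_{j+1}$ for $i<n_{j+1}$, we may use $z=\lambda y_j$ in (15). We obtain
$$\begin{aligned}\|y_j-y_{j+1}\|^2&=2\langle y_j-y_{j+1},y_j\rangle+\|y_{j+1}\|^2-\|y_j\|^2\\&\le\lambda^{-1}(D_{n_j}-D_{n_{j+1}})+\|y_{j+1}\|^2-\|y_j\|^2.\end{aligned}$$
The right side telescopes, so
$$\sum_j\|y_{j+1}-y_j\|^2<\infty.\tag{19}$$

*Step 2: $E_{\varphi_j}y_j$ is large.* By (6) and (16),
$$\|(I-E_{\varphi_j})y_j\|^2\le4^j\cdot2v_j/\beta=R^2/16.$$
Hence $\|E_{\varphi_j}y_j\|\ge R/2$ for large $j$.

*Step 3: $E_{\varphi_j}y_{j-m_j}\to0$.* Write $i=j-m_j$, which tends to infinity by Lemma 4. Fix $\lambda'\in(0,r]$ with $\lambda'L\le\kappa v_0$. Let $e$ lie in the unit ball of the range of $E_{\varphi_j}$. By (6), (7), and (18),
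$$F(\lambda'e)\le\lambda'L\,\Omega(\varphi_j)\le\lambda'L\,4^{-i}\le\kappa v_i.$$
Fix $k$. For $j$ so large that $n_i\ge k$, apply (15) with $n=n_i$ and $z=\lambda'e$. Taking the supremum over $e$ gives
$$2\lambda'\|E_{\varphi_j}(w_k-y_i)\|\le D_k-R^2.$$
Therefore
$$\limsup_{j\to\infty}\|E_{\varphi_j}y_{j-m_j}\|\le\|E_0w_k\|+\frac{D_k-R^2}{2\lambda'}.$$
By (17), the right side tends to $0$ as $k\to\infty$.

*Step 4: conclusion.* Steps 2 and 3 give $\|y_j-y_{j-m_j}\|\ge R/4$ for large $j$. So the average of $\|y_l-y_{l-1}\|$ over $j-m_j<l\le j$ is at least $R/(4m_j)$. By (19) and Lemma 2, $\sum m_j^{-2}<\infty$. Lemma 4 now gives $W_\omega(A)<\infty$, a contradiction. ∎

For the converse, we construct a path on the unit sphere that moves down the spectrum of $|A|$. We then construct a function $q$ that forces the iterates to follow it.

**Lemma 6.** Suppose that $W_\omega(A)<\infty$. There are integers $0\le j_1<j_2<\cdots$ such that the numbers $N_k=j_{k+1}-j_k$ and $a_k=\varphi_{j_{k+1}}$ satisfy
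$$\sum_k\frac1{N_k}<\infty,\qquad\Omega(a_{k+1})\ge4^{4N_k-j_k}.\tag{20}$$

*Proof.* Put $\mu_j=\min_{i\ge j}(m_i+i-j)$, so that $\mu_j=\min\{m_j,\mu_{j+1}+1\}$. Since also $\mu_{j+1}\le m_{j+1}\le m_j+1$, we have $|\mu_{j+1}-\mu_j|\le1$.

Let $i$ attain the minimum defining $\mu_j$. The interval $\{j,\dots,i+m_i-1\}$ has $\mu_j$ elements, and each of its last $m_i$ elements $l$ satisfies $m_l\le2m_i$. The average of $1/m_l$ over this interval is thus at least $1/(2\mu_j)$. By Lemmas 2 and 4, $\sum\mu_j^{-2}<\infty$.

Choose $j_1$ such that $\mu_j\ge10$ for all $j\ge j_1$. Define recursively
$$N_k=\lfloor\mu_{j_k}/10\rfloor,\qquad j_{k+1}=j_k+N_k.$$
For $j_k\le j<j_{k+1}$ we have $\mu_j\le\mu_{j_k}+N_k\le21N_k$. Hence $\sum_k1/N_k\le441\sum_j\mu_j^{-2}<\infty$.

Next, $N_{k+1}\le0.11\mu_{j_k}$, so $j_{k+2}-j_k\le0.21\mu_{j_k}$. It follows that
$$m_{j_{k+2}}-1-j_{k+2}\ge\mu_{j_k}-2(j_{k+2}-j_k)-1-j_k\ge0.48\mu_{j_k}-j_k\ge4N_k-j_k.$$
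Since $m_{j_{k+2}}\ge2$, minimality in (7) gives the second part of (20). ∎

The $a_k$ are therefore positive points of $\operatorname{sp}|A|$, they are nonincreasing, and $a_k\le2^{-j_{k+1}}$. Call $\{j:j_k\le j<j_{k+1}\}$ the $k$th *block*, and put $h_j=\pi/(2N_k)$ on it. By (20), $\sum h_j^2<\infty$.

**Lemma 7.** In the setting of Lemma 6, there are unit vectors $z_j\in(\ker A)^\perp$ and vectors $b_j\in\operatorname{ran}A$, for $j\ge j_1$, with the following properties.

1. $\|Az_j\|\le2^{-j}$.
2. $A^*b_j=h_j^{-2}(z_j-z_{j+1})$, and $\|b_j\|\le2N_k/a_{k+1}$ on the $k$th block.
3. $\langle z_j-z_{j+1},z_i\rangle\le(j-i+1)^+h_j^2$ for all $i,j\ge j_1$.

*Proof.* Surround the distinct values $a$ of $\{a_k\}$ by pairwise disjoint open intervals, each contained in $(a/2,2a)$. Choose a unit vector $e(a)$ in the spectral subspace of each interval, and put $e_k=e(a_k)$. Then $e_k=e_l$ if $a_k=a_l$, and $e_k\perp e_l$ otherwise. For $0\le p\le N_k$ and $h=\pi/(2N_k)$, define
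$$z_{j_k+p}=\begin{cases}\cos(ph)\,e_k+\sin(ph)\,e_{k+1},&a_{k+1}<a_k,\\e_k,&a_{k+1}=a_k.\end{cases}$$
These definitions agree at common endpoints. The vectors just defined lie in the spectral subspace for $[a_{k+1}/2,2a_k]$.

For $j$ in the $k$th block we get $\|Az_j\|\le2a_k\le2^{-j}$, which is (1). On the same subspace $A^*A$ is invertible, and we put
$$b_j=h^{-2}A(A^*A)^{-1}(z_j-z_{j+1}).$$
Since $\|z_j-z_{j+1}\|\le h$, we have $\|b_j\|\le2/(ha_{k+1})$. This proves (2).

For (3), let $j=j_k+p$ lie in the $k$th block. We may assume that $a_{k+1}<a_k$, since otherwise $z_j=z_{j+1}$. There are three cases.

- If $i=j_k+p'$ with $0\le p'\le N_k$, the inner product is $\cos((p-p')h)-\cos((p+1-p')h)$. It is nonpositive for $p'>p$, and at most $(p-p'+1)h^2$ for $p'\le p$.
- If $i>j_{k+1}$, then $z_i\perp e_k$ and $\langle z_i,e_{k+1}\rangle\ge0$. The inner product is therefore nonpositive.
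- If $i<j_k$, then $z_i\perp e_{k+1}$. The inner product is at most $\cos(ph)-\cos((p+1)h)\le(p+1)h^2\le(j-i+1)h^2$. ∎

**Theorem 3.** Suppose that $W_\omega(A)<\infty$. There is a continuously differentiable $q\in\mathcal F_\omega$, depending only on $A$ and $\omega$, with the following property. For any parameters, put $R=\max\{1,8\Delta\}$ and $c(x)=\|x\|^2-4R^2$. Then $0\in S$, and there is an open ball $U\subset C$ such that every run of a relaxed version with $x_1\in U$ satisfies
$$\operatorname{dist}(x_n,S)\ge R/2\qquad(n\ge1).$$
If the range of $A$ is not dense, then $Q$ has nonempty interior and the conclusion also holds for the exact version.

*Proof. Step 1: construction of $q$.* Let $\chi(t)=\int_0^t\min\{s^+,1\}\,ds$. This function is convex and nonnegative, and $t-\frac12\le\chi(t)\le t^+$. Choose $\hat y\in\ker A^*$, taking $\hat y\ne0$ if the range of $A$ is not dense. Define
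$$\psi(y)=\sum_{j\ge j_1}4^{-j}\chi(\langle b_j,y\rangle),\qquad q(y)=\tfrac12\|y\|^2-\langle\hat y,y\rangle+\psi(y).$$
By Lemma 7(2), (20), and $a_{k+1}\le1$,
$$\sum_j4^{-j}\|b_j\|\le\sum_k\frac{4N_k\,\omega(1)\,4^{-j_k}}{\Omega(a_{k+1})}\le4\omega(1)\sum_kN_k4^{-4N_k}<\infty.$$
Here we used $N^24^{-4N}\le1/N$ for integers $N\ge1$. The series of gradients thus converges uniformly, and $\psi$ is finite, convex, and continuously differentiable.

The definition of a modulus gives $\min\{1,t/a\}\le\omega(t)/\omega(a)$. Hence, for $t=\|y-y'\|>0$,
$$\begin{aligned}\|\nabla\psi(y)-\nabla\psi(y')\|&\le\sum_j4^{-j}\|b_j\|\min\{1,\|b_j\|t\}\\&\le\sum_k\frac{8N_k^2\,4^{-j_k}}{\Omega(a_{k+1})}\,\omega(t)\le8\,\omega(t)\sum_k\frac1{N_k}.\end{aligned}$$
So $q\in\mathcal F_\omega$. Since $b_j\perp\hat y$, we have $q(\hat y)=-\frac12\|\hat y\|^2$. If the range of $A$ is not dense, then $\inf q<0$ and $Q$ has nonempty interior.

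*Step 2: two estimates for $F$.* We have
$$F(x)=\tfrac12\|Ax\|^2+\sum_j4^{-j}\chi\big(h_j^{-2}\langle z_j-z_{j+1},x\rangle\big).$$
Thus $F\ge0$, $F$ vanishes exactly on $\ker A$, and $S=C\cap\ker A$. By Lemma 7(1) and (3),
$$F(Rz_i)\le\tfrac12R^24^{-i}+R\sum_{j\ge i}4^{-j}(j-i+1)\le3R^24^{-i}.\tag{21}$$
Each term of the series is at most $F(x)$, and $t\le\chi(t)+\frac12$. Hence, for every $x$,
$$\|x-Rz_{j+1}\|^2-\|x-Rz_j\|^2=2R\langle z_j-z_{j+1},x\rangle\le2Rh_j^2\big(4^jF(x)+1\big).\tag{22}$$

*Step 3: the iterates follow the path.* By Lemma 5(1), all runs with $\|x_1\|\le5R/4$ satisfy $\|w_n\|\le2R$. Fix one $\kappa$ for which (10) holds for all these runs, and put $\Lambda=3R^2/\kappa$. Choose $J_0\ge j_1$ such that
$$2R(\Lambda+1)\sum_{j\ge J_0}h_j^2\le R^2/64.$$
Let $U=\{x:\|x-Rz_{J_0}\|<R/4\}$, and consider a run with $x_1\in U$.

We construct integers $J_0\le J_1\le\cdots$ such that the numbers $r_n=\|x_n-Rz_{J_{n-1}}\|$ satisfy
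$$r_{n+1}^2\le(r_n+\varepsilon_n)^2+\sigma_n^2+2R(\Lambda+1)\sum_{J_{n-1}\le j<J_n}h_j^2.\tag{23}$$
Suppose that $J_0,\dots,J_{n-1}$ have been chosen and that (23) holds at all earlier indices. Lemma 3 gives
$$\|w_n-Rz_{J_{n-1}}\|\le r_n+\varepsilon_n\le R/4+\Delta+R/8\le R/2.\tag{24}$$
Each $Rz_j$ is at distance $R$ from $\ker A$, so $F(w_n)>0$. Let $J_n$ be the least $j\ge J_{n-1}$ with $4^jF(w_n)\ge\Lambda$.

For $J_{n-1}\le j<J_n$ we have $4^jF(w_n)<\Lambda$. Summing (22) over these $j$ gives
$$\|w_n-Rz_{J_n}\|^2\le(r_n+\varepsilon_n)^2+2R(\Lambda+1)\sum_{J_{n-1}\le j<J_n}h_j^2.$$
By (21), $F(Rz_{J_n})\le\kappa\Lambda4^{-J_n}\le\kappa F(w_n)$. Since $Rz_{J_n}\in C$, inequality (10) applies to this point and yields (23).

So (24) holds for all $n$, and $\operatorname{dist}(x_n,S)\ge\operatorname{dist}(x_n,\ker A)\ge R-r_n\ge R/2$. ∎

**Corollary 1.** Fix $A$, $\omega$, and the parameters. Consider the statement that every run converges in norm for all $c\in\mathcal F_1$ and $q\in\mathcal F_\omega$ with $S\ne\emptyset$.

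1. For either relaxed version, it holds if and only if $W_\omega(A)=\infty$.
2. For the exact version, it holds if and only if $W_\omega(A)=\infty$ or $A$ has dense range.

*Proof.* In view of Theorems 2 and 3, only the exact version with dense range remains. If $\inf q<0$, then $\inf F<0$ and Theorem 1 applies. Otherwise $q$ has been replaced by $\frac12\|\cdot-b\|^2$, which satisfies (5) with the modulus $t\mapsto t$. For that modulus the logarithm in (3) vanishes, so Theorem 2 applies. ∎

**Corollary 2.** For any one of the three versions, the statement in Corollary 1 holds for every bounded operator between Hilbert spaces if and only if
$$\int_0^1\left(1+\log^+\frac{\omega(t)}t\right)^{-2}\frac{dt}t=\infty.\tag{25}$$

*Proof.* Since $\varphi(t)\le t$, the integral in (25) is at most $W_\omega(A)$. Conversely, suppose that $\varphi(t)\ge\vartheta t$ near $0$ for some $\vartheta\in(0,1]$. Then $\Omega(\varphi(t))\ge\vartheta^2\Omega(t)$ there, so the two integrals converge or diverge together. This applies to the weighted shift on $\ell^2$ with weights $2^{-k}$, whose range is not dense. Corollary 1 completes the argument. ∎

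## 4. Examples

Weak and norm convergence coincide in finite dimensions, so we illustrate the test by exact calculations. Say that $A$ *passes* for $\omega$ if $W_\omega(A)=\infty$.

**Example 1 (closed range).** If $A$ has closed range, then $\varphi=0$ near $0$. Hence $A$ passes for every modulus, and no smoothness of $q$ is needed.

**Example 2 (the smoothness threshold).** Let $A$ be compact with infinitely many positive singular values $s_1\ge s_2\ge\cdots$, and suppose that $\inf s_{k+1}/s_k>0$. By the proof of Corollary 2, $A$ passes exactly when (25) holds.

Condition (25) fails for $\omega(t)=t^\nu$ with $0\le\nu<1$. Now let $0<\gamma<1$, and put $\omega(t)=t\exp((\log\frac1t)^\gamma)$ for $t\le1/e$ and $\omega(t)=1$ for $t\ge1/e$. The substitution $u=\log\frac1t$ reduces (25) to $\int_1^\infty u^{-2\gamma}\,du=\infty$, that is, to $\gamma\le1/2$.

The Volterra operator on $L^2(0,1)$ has $s_k=2/((2k-1)\pi)$ and dense range. For this operator, the exact version converges in norm for all consistent data in $\mathcal F_1$. Both relaxed versions can fail, even when $\nabla q$ is Hölder continuous on bounded sets with any prescribed exponent below one. Relaxation alone can therefore destroy norm convergence.

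**Example 3 (the lacunarity threshold).** Let $A$ be compact with distinct positive singular values $1>s_1>s_2>\cdots$, and let $\omega(t)=t^\nu$ with $0\le\nu<1$. The interval $[s_{k+1},s_k)$ contributes to (3) the amount
$$\frac12\int_{\underline u_k}^{\overline u_k}\frac{du}{(1+u^+)^2},\qquad\underline u_k=\log\frac{s_{k+1}^{1+\nu}}{s_k^2},\qquad\overline u_k=(1-\nu)\log\frac1{s_{k+1}}.$$

For $s_k=\exp(-p^k)$ with $p>1$, we get $\underline u_k=(2-(1+\nu)p)p^k$. So $A$ passes exactly when $p\ge2/(1+\nu)$.

The test also resolves the borderline. Let $\nu=0$ and $s_k=\exp(-2^k-k^\gamma)$ with $\gamma>0$. The $k$th contribution is asymptotic to $1/(2k^\gamma)$, so $A$ passes exactly when $\gamma\le1$.

## 5. Conclusions

For consistent split feasibility problems with strongly convex constraints in the classes considered here, the integral (3) decides whether the unanchored relaxed CQ algorithms always converge in norm. The answer is the same for balls and half-spaces, for both step rules, and for all summable inertial displacements. Without smoothness, operators with closed range pass the test, as do compact operators with sufficiently lacunary singular values. Compact operators whose singular values decay like a power or geometrically do not. When the test fails, one function $q$ defeats all admissible parameters, for a suitable ball $C$ and an open set of starting points.
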